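\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vu}{\mathcal{V}_{\mathrm u}}
\newcommand{\Vl}{\mathcal{V}_{\mathrm l}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\area}{\mathsf{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Polarization of multi-agent gradient flows:\\ exact stability conditions and rigidity of the two-sphere}
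\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}.
Two groups of agents following a gradient flow on a hypersurface are known to polarize locally under certain geometric conditions and analyticity, and almost globally on round spheres of dimension at least two. We replace the local conditions by a necessary and sufficient one. On any closed $C^2$ hypersurface and for any connected network, a compact set of polarized equilibria with a common intergroup distance is asymptotically stable exactly when it is so for two agents. In higher codimension this holds in the absence of focal points, but can fail otherwise. We then ask where mutually repelling groups polarize almost globally for every connected network. Among closed connected $C^2$ curves and surfaces in $\R^3$, this happens only on the round sphere. It happens on an ellipsoid of any dimension exactly when the longest axis has multiplicity at least three. In $\R^4$ and above, it also happens on every analytic hypersurface of constant width whose support function is sufficiently $C^5$-close to that of the unit sphere.

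\section{Introduction}

Picture two parties of agents confined to a curved surface. Each agent is drawn towards its neighbors in its own party, and is either drawn to or driven from its neighbors in the other. The parties are polarized once each has gathered at a point of its own. Mi, Gon\c{c}alves and Markdahl \cite{mgm} proposed this system as a model of opinion formation, with the surface representing core beliefs. It raises a local and a global question. Which polarized states survive a small disturbance? On which surfaces does polarization emerge from almost every initial state, no matter who talks to whom?

Most earlier work concerns the round sphere. Ha et al.\ \cite{ha} treat all-to-all attractive and repulsive couplings, Song et al.\ \cite{song} treat rings, and Gaitonde et al.\ \cite{gkt} study stochastic opinion updates. The closest work is \cite{mgm}, which allows arbitrary connected networks on hypersurfaces. It proves asymptotic stability when the groups occupy two ``dimples'' or two ``pimples'', a height or an enclosing ball condition holds, and the hypersurface is locally analytic. The conditions are only sufficient, and higher codimension is left open. The same paper deduces almost global polarization on $\Sph^n$, $n\ge2$, from the consensus theorem of \cite{mtg}. For consensus, Markdahl has given a sufficient condition on convex hypersurfaces \cite{convex} and an obstruction on multiply connected manifolds \cite{obstruction}. We know of no earlier result on almost global polarization for all networks on a non-spherical hypersurface.

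Our contribution has three parts.
\begin{enumerate}
\item Theorem~\ref{thm:local} characterizes asymptotic stability on every closed $C^2$ hypersurface. The criterion does not involve the network, and it contains the four local results of \cite{mgm}. It holds in any codimension under a nonfocality or connectivity assumption, and for a single equilibrium under analyticity. An example shows that some such assumption is needed.
\item Theorem~\ref{thm:orange} is a converse to the sphere theorem of \cite{mgm} in $\R^3$. On every closed connected $C^2$ surface other than a round sphere, some unweighted network of repelling groups fails to polarize from an open set of initial conditions.
\item Theorems~\ref{thm:ell} and~\ref{thm:width} extend the sphere theorem in higher dimensions. The first classifies the ellipsoids on which it holds. The second proves it for analytic hypersurfaces of constant width near $\Sph^n$, $n\ge3$, with no symmetry assumed.
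\end{enumerate}

Several tools are borrowed. Winding a cycle of agents around a hole is the method of \cite{obstruction}. Obtaining local minimizers from a variational limit goes back to Kohn and Sternberg \cite{ks}, and such limits are used for Kuramoto networks in \cite{mm}. Averaging the Hessian over projected constant vectors comes from \cite{mtg} and, earlier, from the theory of harmonic maps \cite{leung}. The new mechanism in Theorem~\ref{thm:orange} is that repulsion ties together two different conformal structures on the surface.

\section{Setup}

\subsection{Geometric features of the manifold}

Throughout, $\M\subset\R^m$ is a closed (compact and without boundary), connected, embedded $C^2$ manifold of dimension $n\ge1$. A pair $(p,q)$ of distinct points is a \emph{double normal} if $p-q$ is orthogonal to both $T_p\M$ and $T_q\M$. For such a pair, the second fundamental form $\mathrm{II}$ defines symmetric operators on the two tangent spaces by
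\[
\ip{S_pv,v}=\ip{\mathrm{II}_p(v,v),q-p},\qquad \ip{S_qw,w}=\ip{\mathrm{II}_q(w,w),p-q}.
\]
The double normal is \emph{nonfocal} if $I-S_p$ and $I-S_q$ are invertible.

Let $\ell$ be the Euclidean diameter of $\M$. The longest chords and their directions form the compact sets
\[
\D=\{(x,y)\in\M^2:\norm{x-y}=\ell\},\qquad U=\{(x-y)/\ell:(x,y)\in\D\}=-U.
\]
If $(x,y),(x',y')\in\D$ have directions $u,u'$, then
$2\ip{x-x',y-y'}=\norm{x-y'}^2+\norm{x'-y}^2-2\ell^2\le0$. Hence
\begin{equation}\label{eq:lip}
\norm{x-x'}^2+\norm{y-y'}^2\le\ell^2\norm{u-u'}^2 .
\end{equation}
In particular, each $u\in U$ is the direction of exactly one element of $\D$, which we write as $(x(u),x(-u))$.

\subsection{Multi-agent networks}

A \emph{network} is a connected undirected graph $(\V,\E)$ on $N$ vertices, with positive edge weights $a_{ij}$ and a partition of $\V$ into nonempty groups $\Vu$ and $\Vl$. We put $a_{ij}=0$ for non-edges. Edges within a group form $\E_+$, and the others form $\E_-$. In an edge $\{i,j\}\in\E_-$ we take $i\in\Vu$. Let $d_i$ be the total weight of the edges of $\E_-$ at $i$, and let $W=\sum_{\E_-}a_{ij}>0$.

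\subsection{Gradient flow dynamics}

Take $s=1$ for attraction between the groups and $s=-1$ for repulsion. Set $f(x,y)=\frac s2\norm{x-y}^2$ on $\M^2$. As in \cite{mgm}, the configuration $\chi=(x_i)\in\M^N$ evolves by
\begin{equation}\label{eq:flow}
\dot\chi=-\grad V(\chi),\qquad V(\chi)=\frac12\sum_{\E_+}a_{ij}\norm{x_i-x_j}^2+\sum_{\E_-}a_{ij}f(x_i,x_j).
\end{equation}
For two agents joined by a unit edge, $V=f$.

Let $\iota(x,y)$ be the configuration with all of $\Vu$ at $x$ and all of $\Vl$ at $y$. It is \emph{polarized} if $x\ne y$. Put $\Pol=\iota(\M^2)$. For $z=(x,y)$,
\begin{equation}\label{eq:onP}
V(\iota z)=Wf(z),\qquad
\grad_iV(\iota z)=\begin{cases}d_i\grad_xf(z),&i\in\Vu,\\ d_i\grad_yf(z),&i\in\Vl.\end{cases}
\end{equation}
Thus the polarized equilibria are exactly the images under $\iota$ of the double normals.

\subsection{Facts about gradient flows}

Let $F$ be a $C^2$ function on a closed $C^2$ submanifold of Euclidean space. Let $K$ be a compact set of critical points on which $F$ has a constant value $F^*$. We call $K$ a \emph{strict local minimizer} if $F>F^*$ at all nearby points outside $K$, and \emph{isolated critical} if no such point is critical. We say that $F$ has \emph{exponent} $\theta\in[\frac12,1)$ at $K$ if $|F-F^*|^\theta\le C\norm{\grad F}$ near $K$. Stability refers to the usual distance from a point to a set.

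We use the following standard facts about $\dot x=-\grad F$.
\begin{enumerate}[(F1)]
\item $K$ is asymptotically stable if and only if it is a strict local minimizer and isolated critical. Sufficiency is the Lyapunov criterion recalled in \cite[\S2.4]{mgm}. For necessity, a point outside $K$ that is attracted to $K$ is not critical, and $F$ decreases strictly to $F^*$ along its trajectory.
\item If $F$ and the manifold are analytic near $K$, then $F$ has some exponent at $K$, by the \L ojasiewicz inequality \cite{kmp}. If they are smooth, $K$ is a smooth closed submanifold and $F-F^*\ge c\dist(\cdot,K)^2$ nearby with $c>0$, then $F$ has exponent $\frac12$, by Taylor expansion in the normal directions.
\item A strict local minimizer with exponent $\theta$ is isolated critical. Each nearby trajectory converges to a point of $K$, exponentially if $\theta=\frac12$ and with error $O(t^{-(1-\theta)/(2\theta-1)})$ otherwise. Indeed, $e=F-F^*$ satisfies $\dot e\le-C^{-2}e^{2\theta}$, and the remaining length of the trajectory is at most $Ce^{1-\theta}/(1-\theta)$.
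\item If $F$ and the manifold are analytic, every trajectory converges to a critical point \cite{kmp}. For almost every initial condition the Hessian at the limit is positive semidefinite, by the center-stable manifold theorem; see \cite[\S IV]{convex}.
\end{enumerate}

\section{The whole fruit basket}

This section treats all shapes and both signs of coupling at once. Near a double normal $(p,q)$, write $\M$ as a graph over $T_p\M$ and over $T_q\M$. In these coordinates the Hessian of $f$ at $(p,q)$ is the quadratic form
\[
Q(v,w)=s\bigl(\norm{v-w}^2-\ip{S_pv,v}-\ip{S_qw,w}\bigr),
\]
and the Hessian of $V$ at $\iota(p,q)$ is
\begin{equation}\label{eq:hess}
H(\xi)=\sum_{\E_+}a_{ij}\norm{\xi_i-\xi_j}^2+\sum_{\E_-}a_{ij}Q(\xi_i,\xi_j).
\end{equation}
The map $\iota$ is linear in these coordinates. Taking weighted means, we write each coordinate vector uniquely as
\begin{equation}\label{eq:dec}
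\xi=\iota z+\eta,\qquad \sum_{i\in\Vu}d_i\eta_i=0,\qquad \sum_{i\in\Vl}d_i\eta_i=0.
\end{equation}
The set $\Pol$ need not be invariant under \eqref{eq:flow}. The next estimate shows that it nevertheless contains all nearby equilibria, even when $Q$ is degenerate.

\begin{proposition}\label{prop:split}
Suppose $Q\succeq0$. Suppose also that $\M$ is a hypersurface, or $(p,q)$ is nonfocal, or each group induces a connected subgraph. Then there are $c,C>0$ such that, for all small $\xi$,
\begin{equation}\label{eq:split}
c\norm\eta^2\le V(\xi)-Wf(z)\le C\norm\eta^2,\qquad \norm\eta+\norm{\nabla f(z)}\le C\norm{\nabla V(\xi)}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:hess}, $H\succeq0$. We first show that $H(\xi)=0$ forces $\xi$ into the range of $\iota$. Such a $\xi$ has $\xi_i=\xi_j$ on $\E_+$ and $(\xi_i,\xi_j)\in\ker Q$ on $\E_-$. This settles the case of connected groups.

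If $(p,q)$ is nonfocal, $\ker Q$ contains no nonzero vector of the form $(v,0)$ or $(0,w)$. Either component of a kernel vector therefore determines the other. Let $(v,w)$ be the value of $\xi$ on one edge of $\E_-$. As we walk from that edge through the graph, edges of $\E_+$ preserve the value and edges of $\E_-$ exchange $v$ and $w$. Thus $\xi=\iota(v,w)$.

On a hypersurface, $T_p\M=T_q\M$. If $(I-S_p)v=0$, then $Q(v,\epsilon v)=-2s\epsilon\norm v^2+O(\epsilon^2)$, and $Q\succeq0$ gives $v=0$. The same holds at $q$, so $(p,q)$ is nonfocal.

In every case, $H$ is positive definite on the space of vectors $\eta$ in \eqref{eq:dec}. By continuity, so is $\nabla^2V$, uniformly near the origin. Moreover, \eqref{eq:onP} and \eqref{eq:dec} give $\ip{\nabla V(\iota z),\eta}=0$ for every small $z$. Integrating along the segment from $\iota z$ to $\xi$ yields the first estimate in \eqref{eq:split}, and also $\ip{\nabla V(\xi),\eta}\ge c\norm\eta^2$. Hence $\norm\eta\le c^{-1}\norm{\nabla V(\xi)}$. Finally, by \eqref{eq:onP}, $\norm{\nabla f(z)}$ is at most a constant times $\norm{\nabla V(\iota z)}\le\norm{\nabla V(\xi)}+O(\norm\eta)$.
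\end{proof}

\begin{theorem}\label{thm:local}
Fix a network and a sign $s$. Let $K$ be a nonempty compact set of double normals of equal length. Assume at least one of the following:
\begin{enumerate}[(a)]
\item $\M$ is a hypersurface;
\item every pair in $K$ is nonfocal;
\item each group induces a connected subgraph;
\item $K=\{(p,q)\}$, and $\M$ is analytic near $p$ and $q$.
\end{enumerate}
Then $\iota(K)$ is asymptotically stable for \eqref{eq:flow} if and only if $K$ is a strict local minimizer of $f$ and is isolated critical, that is, if and only if $K$ is asymptotically stable for two agents.

When this criterion is met in cases (a)--(c), every exponent of $f$ at $K$ is an exponent of $V$ at $\iota(K)$, so the rate in (F3) applies.
\end{theorem}

\begin{proof}
If $\iota(K)$ is asymptotically stable, it is a strict local minimizer of $V$ and isolated critical by (F1). By \eqref{eq:onP}, $K$ has the same two properties for $f$.

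Conversely, suppose $K$ has these properties, and let $f^*=f|_K$. Then $Q\succeq0$ on $K$. In cases (a)--(c), cover $\iota(K)$ by finitely many small neighborhoods on which \eqref{eq:split} holds. The first estimate gives $V\ge Wf^*$, with equality only if $\eta=0$ and $z\in K$. The second shows that a critical point has $\eta=0$ and $\nabla f(z)=0$, hence $z\in K$. Now (F1) applies. If $f$ has exponent $\theta$, then $1/\theta\le2$ and
\[
0\le V(\xi)-Wf^*\le C'\bigl(\norm{\nabla f(z)}^{1/\theta}+\norm\eta^2\bigr)\le C''\norm{\nabla V(\xi)}^{1/\theta}.
\]
Coordinate and intrinsic gradients have comparable norms, so $V$ has exponent $\theta$.

In case (d), $V\ge Wf^*$ near $\iota(p,q)$. Equality requires $(x_i,x_j)=(p,q)$ on $\E_-$ and $x_i=x_j$ on $\E_+$, which by connectivity means $\chi=\iota(p,q)$. Facts (F1)--(F3) finish the proof.
\end{proof}

The height and ball conditions of \cite{mgm} serve to make $K$ a strict local minimizer of $f$, and analyticity then makes it isolated critical. The asymptotic stability results there for the apple, the lemon and the two donuts are therefore instances of case (a). For a nondegenerate pair, stability can be read from the curvatures.

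\begin{corollary}\label{cor:curv}
For any network and in any codimension, the equilibrium $\iota(p,q)$ is exponentially stable if and only if $Q\succ0$. It is unstable if $Q$ takes a negative value. On a hypersurface, $Q\succ0$ is equivalent to
\[
s(I-S_q)\succ0\quad\text{and}\quad s(I-S_p)\succ s(I-S_q)^{-1}.
\]
\end{corollary}

\begin{proof}
The linearization of \eqref{eq:flow} is $-H$, and $H(\iota z)=WQ(z)$. If $Q\succ0$, then $H\succ0$ by \eqref{eq:hess} and connectivity. The last statement is the Schur complement criterion.
\end{proof}

\section{Orange}\label{sec:orange}

In this section and the next, the groups repel each other: $s=-1$.

\begin{definition}
The manifold $\M$ is \emph{polarizing} if, for every network, $\dist(\chi(t),\Pol)\to0$ for almost every initial condition.
\end{definition}

We ask only that each group agree internally, which makes the negative results stronger. The positive results will give convergence to a point of $\iota(\D)$.

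\subsection{Traps}

A \emph{trap} for a network is an open set $\Omega\subset\M^N$ whose closure misses $\Pol$ and which contains a point $\chi_0$ with $V(\chi_0)<\min_{\partial\Omega}V$. Trajectories starting near $\chi_0$ never leave $\Omega$. The weights can always be removed.

\begin{proposition}\label{prop:unit}
If some network has a trap, then some network with unit weights has a nonempty open set of initial conditions whose trajectories stay a positive distance from $\Pol$.
\end{proposition}

\begin{proof}
A trap survives small changes and a common scaling of the weights, so assume they are integers. For $k>\max a_{ij}$, replace agent $i$ by a clique of $k$ agents $x_{i\alpha}$ in the same group. Join cliques $i$ and $j$ by an $a_{ij}$-regular bipartite graph. Let $V_k$ be the disagreement function \eqref{eq:flow} of this unweighted network. Let $\bar\chi=(\bar x_i)$ collect the Euclidean means of the cliques, and put $\Delta^2=k^{-1}\sum_{i,\alpha}\norm{x_{i\alpha}-\bar x_i}^2$. Expanding about the means, the linear terms cancel by regularity, so
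\[
k^{-1}V_k=\tfrac k2\Delta^2+V(\bar\chi)+O(\Delta^2).
\]
Here $V$ is extended to $(\R^m)^N$ by its formula, and all implied constants are independent of $k$.

Fix $c$ with $V(\chi_0)<c<\min_{\partial\Omega}V$. On $\{V_k\le kc\}$ we have $\Delta=O(k^{-1/2})$, and each $\bar x_i$ is within $\Delta$ of $\M$. For large $k$, the nearest point $\pi\bar\chi\in\M^N$ is therefore well defined and continuous on this set, and
\[
V(\pi\bar\chi)\le c+O(k^{-1/2})<\min_{\partial\Omega}V.
\]
Thus $\pi\bar\chi$ cannot reach $\partial\Omega$. The compact set $\{V_k\le kc,\ \pi\bar\chi\in\overline\Omega\}$ is forward invariant and misses $\Pol$. It contains a neighborhood of the configuration obtained by replicating $\chi_0$.
\end{proof}

Our traps use \emph{ladders}. A ladder has groups $x_1,\dots,x_k$ and $y_1,\dots,y_k$, each connected, and its only intergroup edges are the rungs $\{x_i,y_i\}$, with weights $b_i$. Up to an additive constant, $2V$ equals
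\begin{equation}\label{eq:ladder}
E=\sum_{i<j}a_{ij}\norm{x_i-x_j}^2+\sum_{i<j}a'_{ij}\norm{y_i-y_j}^2+\sum_ib_i\bigl(\ell^2-\norm{x_i-y_i}^2\bigr).
\end{equation}
All terms are nonnegative. Given $\delta>0$ and a neighborhood of $\D$, sufficiently heavy rungs confine every pair $(x_i,y_i)$ to that neighborhood on $\{E\le\delta\}$.

\subsection{Too few longest chords}

The set $U$ need not contain any rectifiable arc, so we work with chains of points. The following is a Sard-type argument in the spirit of Bates \cite{bates}.

\begin{proposition}\label{prop:chain}
Any two points of a compact connected set $U\subset\Sph^2$ are joined by finite chains $u_0,\dots,u_h\in U$ with $\sum_i\norm{u_{i+1}-u_i}^2$ arbitrarily small.
\end{proposition}

\begin{proof}
Fix $u_0$, and let $\rho(u)$ be the infimum of this sum over chains from $u_0$ to $u$. Then $|\rho(u)-\rho(v)|\le\norm{u-v}^2$, so $\rho(U)$ is an interval containing $0$. It suffices to show that this interval has measure zero.

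The points of $U$ that are not Lebesgue density points form a null set. They can be covered by caps whose radii have arbitrarily small $\sum r^2$. The oscillation of $\rho$ on a cap is at most $4r^2$, so the image of these points is null.

Now fix an integer $h\ge1$ and a density point $u$. For all small $r$, each point of the cap $B(u,r)$ is within $r/h$ of $U$. Given $v\in U\cap B(u,r)$, divide the arc from $u$ to $v$ into $h$ equal parts and move the interior division points to nearest points of $U$. The resulting steps have length at most $3r/h$, so $|\rho(v)-\rho(u)|\le9r^2/h$. By the Vitali covering lemma, countably many such caps cover the density points while the concentric caps of radius $r/5$ are disjoint. Then $\sum r^2\le C$ for an absolute constant $C$. The image of the density points has outer measure at most $18C/h$, and $h$ is arbitrary.
\end{proof}

\begin{proposition}\label{prop:few}
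Some ladder has a trap if
\begin{enumerate}[(i)]
\item $U$ is disconnected, or
\item $U$ is a proper subset of the unit sphere of a three-dimensional subspace.
\end{enumerate}
In (ii), a plane curve is regarded as lying in $\R^3$.
\end{proposition}

\begin{proof}
In each case we choose $\chi_0$ and $\delta>E(\chi_0)$, and let $\Omega$ be the component of $\{E<\delta\}$ containing $\chi_0$. Then $E=\delta$ on $\partial\Omega$, and it remains to check that $\overline\Omega$ misses $\Pol$.

(i) Split $\D$ into two nonempty compact sets with disjoint open neighborhoods. Take $k=2$, $a_{12}=a'_{12}=1$ and $\delta=3\ell^2$. Let $\chi_0$ have one rung in each part. With heavy rungs, both pairs lie in the union of the two neighborhoods on $\{E\le\delta\}$. They therefore lie in different neighborhoods throughout the connected set $\overline\Omega$.

(ii) We may assume that $U$ is connected. Choose a unit vector $e\notin U$ in the subspace, and let $\Pi$ be the orthogonal projection onto the plane in that subspace perpendicular to $e$. Since $U=-U$, there is $c>0$ with $\norm{\Pi u}\ge2c$ on $U$. Put $\delta=c^2\ell^2/4$.

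Use Proposition~\ref{prop:chain} to join a point of $U$ to its antipode, and continue with the negative of that chain. We obtain a closed chain $(u_i)_{i\in\mathbb Z_k}$ with $\sum\norm{u_{i+1}-u_i}^2<c^2/4$. Let each group form a $k$-cycle with unit weights, and let $\chi_0$ have rungs $(x(u_i),x(-u_i))$. By \eqref{eq:lip}, $E(\chi_0)<\delta$.

Set $w_i=\Pi(x_i-y_i)/\ell$. On $\{E\le\delta\}$ we have $\norm{w_{i+1}-w_i}^2\le2\delta/\ell^2<c^2$, and heavy rungs ensure $\norm{w_i}\ge c$. The closed polygon with vertices $w_i$ thus avoids the origin, and its winding number is constant on $\overline\Omega$. At $\chi_0$, each half of the polygon turns through the same odd multiple of $\pi$, so the winding number is odd. At a point of $\Pol$ it would be zero.
\end{proof}

\subsection{A longest chord in every direction}

The remaining surfaces have constant width. We trap the agents by spreading each group over the whole surface. On a round sphere, such a configuration escapes by concentrating along M\"obius transformations. On any other surface of constant width, the two groups cannot both do so.

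\begin{proposition}\label{prop:wrap}
If $\M\subset\R^3$ has $U=\Sph^2$ and is not a round sphere, then some ladder has a trap.
\end{proposition}

\begin{proof}
\emph{Step 1: the opposite point map.}
The convex hull of $\M$ lies in the ball of radius $\ell$ about $x(-u)$. So $x(u)$ is the only maximizer of $\ip{\cdot,u}$ on the hull. It follows that the hull has width $\ell$ in every direction, and that each of its boundary points is some $x(u)\in\M$. This boundary is a topological two-sphere. By invariance of domain and connectedness, it equals $\M$.

The outer unit normal $\mathrm n$ at $x(u)$ is $u$. Hence $\tau(x)=x-\ell\,\mathrm n(x)$ is a $C^1$ involution of $\M$, and $\D$ is its graph. The enclosing balls show that the principal curvatures satisfy $\kappa_1\ge\kappa_2\ge1/\ell$. Since $d\tau=I-\ell\,d\mathrm n$ is invertible, $\kappa_2>1/\ell$. The \emph{distortion} of $\tau$, meaning the ratio of the singular values of its differential, is the continuous function
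\[
(\ell\kappa_1-1)/(\ell\kappa_2-1).
\]
It equals $1$ exactly at the umbilics. There is an umbilic, since a two-sphere carries no continuous line field. If every point were umbilic, then $d\mathrm n=\kappa\,dx$. In graph coordinates this gives $\partial_2\mathrm n^1=\partial_1\mathrm n^2=0$, so $\kappa=\partial_1\mathrm n^1=\partial_2\mathrm n^2$ would be constant and $\M$ would be round. The distortion is therefore not constant.

\emph{Step 2: a compact group.}
The induced metric is $C^1$. Isothermal coordinates \cite{chern} and uniformization provide a conformal $C^1$ diffeomorphism $\psi:\Sph^2\to\M$. The involution $\sigma=\psi^{-1}\tau\psi$ has a continuous nonconstant distortion $\omega$. Let $\mathrm{Mob}$ be the group of orientation preserving M\"obius maps of $\Sph^2$, and consider its closed subgroup
\[
G=\{\phi\in\mathrm{Mob}:\sigma\phi\sigma\in\mathrm{Mob}\}.
\]
For $\phi\in G$, comparing distortions in $\sigma\phi=(\sigma\phi\sigma)\sigma$ gives $\omega\circ\phi=\omega$. By the singular value decomposition in $\mathrm{SL}_2(\mathbb C)$, a sequence leaving every compact subset of $\mathrm{Mob}$ has a subsequence converging to a constant map away from one point. Such a sequence in $G$ would make $\omega$ constant. Thus $G$ is compact, and so is
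\[
\Gamma=\{(\psi\phi,\psi\sigma\phi\sigma):\phi\in G\}\subset L^2(\Sph^2;\M)^2.
\]
Distances to $\Gamma$ are taken in $L^2$.

\emph{Step 3: a barrier for a continuum of agents.}
We recall some facts about $\phi\in H^1(\Sph^2;\Sph^2)$, whose Jacobian we denote by $J\phi$. Smooth maps are dense in this space, and $\deg\phi=\frac1{4\pi}\int J\phi$ is an integer that depends continuously on $\phi$ \cite{bn}. By density, $\int\lambda(\phi)J\phi=\deg\phi\int\lambda$ for every continuous function $\lambda$. A map of degree one with $\int|d\phi|^2=8\pi$ lies in $\mathrm{Mob}$; see \cite[Thm.~1.1]{hz}.

Let $\area$ be the area of $\M$, and let $\lambda>0$ be the area factor of $\psi$. The Dirichlet energy of $X=\psi\phi\in H^1(\Sph^2;\M)$ is
\[
\mathcal I(X)=\int|dX|^2=2\area\deg\phi+\int\lambda(\phi)\bigl(|d\phi|^2-2J\phi\bigr).
\]
The last integrand is nonnegative. In degree one, therefore, $\mathcal I(X)\ge2\area$, with equality exactly when $\phi\in\mathrm{Mob}$.

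Define $F_0(X,Y)=\mathcal I(X)+\mathcal I(Y)$ if $X,Y\in H^1$ and $Y\sigma=\tau X$ almost everywhere, and $F_0=\infty$ otherwise. Then $F_0=4\area$ on $\Gamma$. We claim that for some $r>0$,
\begin{equation}\label{eq:barrier}
F_0(Z)>4\area\quad\text{whenever}\quad0<\dist(Z,\Gamma)\le r.
\end{equation}
If not, there are $Z_j\notin\Gamma$ with $F_0(Z_j)\le4\area$ that converge in $L^2$, and weakly in $H^1$, to a point of $\Gamma$. Their energies do not exceed that of the limit, so they converge strongly in $H^1$. For large $j$, both components have degree one, and so both have energy exactly $2\area$. Thus $Z_j=(\psi\phi,\psi\phi')$ with $\phi,\phi'\in\mathrm{Mob}$. The constraint $Y\sigma=\tau X$ reads $\phi'=\sigma\phi\sigma$. Hence $Z_j\in\Gamma$, a contradiction.

Fix $r$ satisfying \eqref{eq:barrier} and smaller than the distance from $\Gamma$ to the pairs of constant maps.

\emph{Step 4: a nonlocal barrier.}
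Let $p_\epsilon>0$ be the heat kernel of $\Sph^2$. Let $X^{(h)}$ be the component of $X$ in the spherical harmonics of degree $h$, and put $\mu_h=h(h+1)$. Define
\begin{align*}
\mathcal I_\epsilon(X)&=\frac1{2\epsilon}\iint p_\epsilon(u,v)\norm{X(u)-X(v)}^2
=\sum_h\frac{1-e^{-\epsilon\mu_h}}{\epsilon}\norm{X^{(h)}}_{L^2}^2,\\
F_\epsilon(X,Y)&=\mathcal I_\epsilon(X)+\mathcal I_\epsilon(Y)+\frac1\epsilon\int\bigl(\ell^2-\norm{X-Y\sigma}^2\bigr).
\end{align*}
The functional $F_\epsilon$ is continuous in $L^2$. Since $1-e^{-x}<x$ for $x>0$, and $\psi\sigma=\tau\psi$, we have $F_\epsilon(\psi,\psi)<4\area$ for all $\epsilon>0$. We claim that for some $\epsilon>0$,
\begin{equation}\label{eq:barrier2}
F_\epsilon(Z)>4\area\quad\text{whenever}\quad\dist(Z,\Gamma)=r.
\end{equation}
Otherwise, take $\epsilon_j\to0$ and $Z_j$ at distance $r$ with $F_{\epsilon_j}(Z_j)\le4\area$. For each $h_0\ge1$,
\[
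\limsup_j\sum_{h\ge h_0}\norm{Z_j^{(h)}}_{L^2}^2\le\lim_j\frac{4\area\,\epsilon_j}{1-e^{-\epsilon_j\mu_{h_0}}}=\frac{4\area}{\mu_{h_0}}.
\]
The sequence is also bounded, so a subsequence converges in $L^2$ to some $Z=(X,Y)$ at distance $r$ from $\Gamma$. Fatou's lemma gives $\mathcal I(X)+\mathcal I(Y)\le4\area$. The bound on the last term of $F_{\epsilon_j}$ gives $\norm{X-Y\sigma}=\ell$ almost everywhere, that is, $Y\sigma=\tau X$. This contradicts \eqref{eq:barrier}.

\emph{Step 5: a finite network.}
Fix $\epsilon$ satisfying \eqref{eq:barrier2}. Partition $\Sph^2$ into cells $C_1,\dots,C_k$ of positive area. Identify a ladder configuration with the step functions $X=x_i$ on $C_i$ and $Y=y_i$ on $\sigma(C_i)$. Then $F_\epsilon$ is exactly \eqref{eq:ladder}, with the positive weights
\[
a_{ij}=\frac1\epsilon\iint_{C_i\times C_j}p_\epsilon,\qquad
a'_{ij}=\frac1\epsilon\iint_{\sigma(C_i)\times\sigma(C_j)}p_\epsilon,\qquad
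b_i=\frac{|C_i|}\epsilon.
\]
Let $\Omega$ consist of the configurations at distance less than $r$ from $\Gamma$. Its closure misses $\Pol$ by the choice of $r$, and $E>4\area$ on its boundary by \eqref{eq:barrier2}. If the cells have small enough diameter, a step approximation $\chi_0$ of $(\psi,\psi)$ lies in $\Omega$ and has $E(\chi_0)<4\area$. So $\Omega$ is a trap.
\end{proof}

\begin{theorem}\label{thm:orange}
A closed connected $C^2$ curve or surface in $\R^3$ is polarizing if and only if it is a round two-sphere. On any other, some network with unit weights has a nonempty open set of initial conditions whose trajectories stay a positive distance from $\Pol$.
\end{theorem}

\begin{proof}
The round sphere is polarizing by \cite[\S3.3]{mgm}, or by Theorem~\ref{thm:ell} below. For any other $\M$, a trap is supplied by Proposition~\ref{prop:few} if $U\ne\Sph^2$, and by Proposition~\ref{prop:wrap} if $U=\Sph^2$. Apply Proposition~\ref{prop:unit}.
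\end{proof}

\section{Mandarins and potatoes}

In higher dimensions, polarizing hypersurfaces need not be round. We give one family with $U\ne\Sph^n$ and one with $U=\Sph^n$. Both rest on the following observation.

\begin{proposition}\label{prop:agas}
Let $\M$ be analytic, and suppose $f$ has exponent $\frac12$ at $\D$. Suppose also that every critical point of $V$ with positive semidefinite Hessian lies in $\iota(\D)$. Then $\iota(\D)$ is asymptotically stable, and almost every trajectory converges exponentially to one of its points, provided $\M$ is a hypersurface.
\end{proposition}

\begin{proof}
The set $\D$ consists of all global minimizers of $f$, and it is isolated critical by (F3). Theorem~\ref{thm:local}(a) gives asymptotic stability and the rate. Fact (F4) gives convergence from almost every initial condition.
\end{proof}

\subsection{Mandarin: ellipsoids}

\begin{theorem}\label{thm:ell}
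An ellipsoid in $\R^{n+1}$ is polarizing if and only if its longest semi-axis has multiplicity $k\ge3$. In that case, for every network, $\iota(\D)$ is asymptotically stable and almost every trajectory converges exponentially to one of its points.
\end{theorem}

\begin{proof}
After a similarity, the ellipsoid is
\[
\{x=(w,z)\in\R^k\times\R^{n+1-k}:\norm w^2+\ip{z,Bz}=1\},\qquad B\succ I,
\]
where $z$ is absent for a sphere. Here $\D=\{((w,0),(-w,0)):\norm w=1\}$ and $U=\Sph^{k-1}$. If $k\le2$, Proposition~\ref{prop:few} gives a trap.

Let $k\ge3$. The identity
\[
4-\norm{x-x'}^2=\norm{x+x'}^2+2\ip{z,(B-I)z}+2\ip{z',(B-I)z'}
\]
and (F2) show that $f$ has exponent $\frac12$ at $\D$. By Proposition~\ref{prop:agas}, it remains to identify the critical points with positive semidefinite Hessian.

As for the sphere in \cite{mgm}, replace $x_i$ by $-x_i$ for $i\in\Vl$. Then
\[
V=\frac12\sum_\E a_{ij}\norm{x_i-x_j}^2-\sum_id_i\norm{x_i}^2.
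\]
The last sum is constant only on the sphere. At a critical point, the Euclidean gradient is $\nabla_iV=\lambda_i(w_i,Bz_i)$ for some multipliers $\lambda_i$. Let $L$ be the weighted graph Laplacian, and put $\nu_i=2d_i+\lambda_i$ and $R=L-\diag(\nu_i)$. The critical point equations become
\begin{equation}\label{eq:crit}
(Rw)_i=0,\qquad (Lz)_i=\nu_iz_i+\lambda_i(B-I)z_i.
\end{equation}
Applying the Hessian condition to tangent vectors $(\xi_i,0)$ gives
\begin{equation}\label{eq:second}
\sum_{i,j}R_{ij}\ip{\xi_i,\xi_j}\ge0\quad\text{whenever }\xi_i\in\R^k,\ \xi_i\perp w_i.
\end{equation}

\emph{Step 1: alignment.}
Write $w_i=r_iu_i$ with $r_i\ge0$ and $\norm{u_i}=1$, and put $c_{ij}=\ip{u_i,u_j}$. Use $\xi_i=r_i(e-\ip{e,u_i}u_i)$ in \eqref{eq:second}, and sum over an orthonormal basis of vectors $e\in\R^k$. This gives $\sum R_{ij}r_ir_j(k-2+c_{ij}^2)\ge0$. By \eqref{eq:crit}, $\sum R_{ij}r_ir_jc_{ij}=0$. Subtracting $k-1$ times this identity leaves
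\[
-\sum_{i\ne j}a_{ij}r_ir_j(1-c_{ij})(k-2-c_{ij})\ge0.
\]
Since $k\ge3$, we have $u_i=u_j$ on every edge with $r_ir_j>0$.

\emph{Step 2: a positive vector.}
We find $\rho\in\R^N$ with positive entries such that $R\rho\ge0$ entrywise and $r=(r_i)$ is a nonnegative multiple of $\rho$. If $r=0$, then $R\succeq0$ by \eqref{eq:second}. By the Perron--Frobenius theorem, its least eigenvalue has a positive eigenvector, which we take as $\rho$.

Otherwise, let $C$ be a component of the subgraph on $\{i:r_i>0\}$, and let $u$ be the common value of $u_i$ on $C$. Put $\rho=r$ on $C$ and $\rho=0$ elsewhere. Then $(R\rho)_i=0$ on $C$ by \eqref{eq:crit}. Suppose $j\notin C$ is adjacent to $C$. Then $w_j=0$ and $(R\rho)_j<0$. For a unit vector $e\perp u$, the choice $\xi_i=(\rho_i+\epsilon\delta_{ij})e$ in \eqref{eq:second} gives $2\epsilon(R\rho)_j+\epsilon^2R_{jj}\ge0$, which is false for small $\epsilon>0$. Hence $C=\V$, and $\rho=r$ has the required properties.

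\emph{Step 3: the short coordinates vanish.}
Suppose that not all $z_j$ vanish, and let $i$ minimize $\rho_i$. Then $i$ also minimizes $r_i$, so it maximizes $\ip{z_i,Bz_i}=1-r_i^2$. In particular, $z_i\ne0$. By minimality,
\[
\nu_i\rho_i=(L\rho)_i-(R\rho)_i\le(L\rho)_i\le0,
\]
so $\lambda_i\le\nu_i\le0$. By maximality, the Cauchy--Schwarz inequality for $B$, and \eqref{eq:crit},
\[
0\le\ip{(Lz)_i,Bz_i}=\nu_i\ip{z_i,Bz_i}+\lambda_i\ip{(B-I)z_i,Bz_i}.
\]
Both inner products on the right are positive. Thus $\nu_i=\lambda_i=0$, which gives $d_i=0$ and $(L\rho)_i=0$. The latter means that every neighbor of $i$ also minimizes $\rho$. Repeating the argument through the connected graph gives $d_i=0$ for all $i$, contrary to $W>0$.

So all $z_i$ vanish, and all $w_i$ agree by Step 1. Undoing the sign change gives a point of $\iota(\D)$.
\end{proof}

\subsection{Potato: constant width}

Let $g:\Sph^n\to\R$ be odd and analytic, and extend it to be positively homogeneous of degree one. Its gradient $h=\nabla g$ is even. If $g$ is small in $C^2$, then $1+g$ is the support function of a convex body of constant width $2$. The boundary $\M_g$ of this body is parametrized by the analytic diffeomorphism $x(u)=u+h(u)$, and $\D=\{(x(u),x(-u)):u\in\Sph^n\}$. It is round only if $g$ is linear.

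\begin{theorem}\label{thm:width}
For each $n\ge3$ there is $\epsilon_n>0$ such that $\M_g$ is polarizing whenever $g$ is odd and analytic with $\norm g_{C^5(\Sph^n)}<\epsilon_n$. For every network, $\iota(\D)$ is then asymptotically stable, and almost every trajectory converges exponentially to one of its points.
\end{theorem}

\begin{proof}
Write $x_i=x(u_i)$ on $\Vu$ and $x_i=x(-u_i)$ on $\Vl$. Then $2V+4W=\sum_\E a_{ij}k_{ij}(u_i,u_j)$, where each $k_{ij}$ is one of the three functions
\[
\norm{u-v\pm(h(u)-h(v))}^2,\qquad 4-\norm{u+v+h(u)-h(v)}^2.
\]
Each vanishes, together with its differential, on the diagonal $u=v$. For the third, this uses $\nabla^2g(u)u=0$. Write any of them as $k=\norm{u-v}^2+\beta$. If $\epsilon=\norm g_{C^5}\le1$, then $\norm\beta_{C^4}\le C\epsilon$, where constants depend only on $n$.

Let $e_1,\dots,e_{n+1}$ be the standard basis. Let $Z_\alpha$ be the vector field $e_\alpha-\ip{e_\alpha,u}u$, acting on all spherical variables simultaneously, and put $\mathcal L=\sum_\alpha Z_\alpha^2$. For $c=\ip{u,v}$ we compute $Z_\alpha c=\ip{e_\alpha,u+v}(1-c)$, and then $\mathcal Lc=(1-c)(2n-2-2c)$. Therefore
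\[
\mathcal L\norm{u-v}^2\le-2(n-2)\norm{u-v}^2.
\]
The flows of the $Z_\alpha$ preserve the diagonal. So $\mathcal L\beta$ also vanishes there together with its differential, and $\norm{\mathcal L\beta}_{C^2}\le C\epsilon$. Taylor expansion along a shortest arc from $u$ to $v$ gives $|\beta|+|\mathcal L\beta|\le C\epsilon\norm{u-v}^2$. For $n\ge3$ and small $\epsilon$, all three functions thus satisfy
\[
k\ge\tfrac12\norm{u-v}^2,\qquad \mathcal Lk\le-\norm{u-v}^2.
\]
The first inequality and (F2) give $f$ exponent $\frac12$ at $\D$. By the second, at any critical point,
\[
\sum_\alpha\operatorname{Hess}V(Z_\alpha,Z_\alpha)=\mathcal LV\le-\frac12\sum_\E a_{ij}\norm{u_i-u_j}^2.
\]
A positive semidefinite Hessian therefore forces all $u_i$ to agree. Apply Proposition~\ref{prop:agas}.
\end{proof}

The restriction $n\ge3$ is sharp. For $n=2$, Theorem~\ref{thm:orange} shows that every small nonlinear odd $g$ destroys the polarizing property.

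\section{Examples}

Both examples concern the local theory with attractive coupling, $s=1$.

\subsection{Peach}

Suppose a double normal runs through the interior of a hypersurface, with $S_p=\frac12I$ and $S_q=-2I$. The surface has a pimple at $p$ and a dimple at $q$, a combination outside the theorems of \cite{mgm}. Here $I-S_q=3I\succ0$ and $I-S_p=\frac12I\succ\frac13I$. By Corollary~\ref{cor:curv}, the polarized state is exponentially stable for every network.

\subsection{Stalk}

Conditions (a)--(d) cannot all be dropped from Theorem~\ref{thm:local}. Define smooth functions, extended continuously at $t=0$, by
\[
\beta(t)=e^{-1/t^2}\sin t^{-3},\qquad \gamma(t)=e^{-2/t^2},\qquad \rho=\sqrt{1+2\gamma}.
\]
Take a smooth closed embedded curve in $\R^3$ containing the short arcs $x(r)=(r,0,0)$ and $y(t)=(\beta(t),\rho(t)\cos t,\rho(t)\sin t)$. On these arcs,
\[
f(r,t)=\tfrac12+\tfrac12(r-\beta(t))^2+\gamma(t).
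\]
The origin is a strict minimum and the only critical point, so it is asymptotically stable for two agents. However,
\[
\partial_tf(0,t)=t^{-4}e^{-2/t^2}\bigl(-\tfrac32\sin(2t^{-3})+O(t)\bigr)
\]
vanishes along a sequence $t_j\downarrow0$. Consider a path of three agents, with the center in $\Vu$ and the leaves in $\Vl$. Since $\beta$ is odd and $\gamma$ is even, placing the center at $x(0)$ and the leaves at $y(\pm t_j)$ gives an equilibrium. These equilibria accumulate at the polarized state, which is therefore not asymptotically stable. Joining the two leaves restores asymptotic stability, by case (c).

\section{Conclusions}

On a closed $C^2$ hypersurface, the asymptotic stability of polarization is decided by two agents, and their \L ojasiewicz exponent carries over to every connected network. Almost global polarization of repelling groups for all networks is far more restrictive. It singles out the round sphere in $\R^3$, whereas higher dimensions admit flattened ellipsoids and nearly round hypersurfaces of constant width. We have not classified all polarizing hypersurfaces of dimension $n\ge3$. Our compactness argument also gives no bound on the number of agents needed to defeat a nearly round surface. Both problems remain open.

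\end{document}
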